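# Order-Free Guarantees for Detecting Granger Causality without Sparse Self-Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality is commonly assessed by fitting a bivariate autoregression of order $p$ to $n$ responses preceded by $p$ initial values. For Gaussian models with stationary initial values, Das and Babadi showed that a LASSO statistic detects a link of fixed strength once $n\gtrsim k\log p$, where $k$ counts all nonzero coefficients in the target's equation. We ask whether $n$ needs to grow with $k$ or $p$ at all, and show that it does not. If the link has at most $s$ nonzero coefficients, an explicit test succeeds with $n$ of order $s\,\mathrm{polylog}(s)$. This holds for every $p$, with no sparsity assumption on the other $3p$ coefficients. The lag order may therefore equal the length of the record minus a constant. Conversely, no test can dispense with a restriction on the link itself: any guarantee that is uniform in $p$ requires $n\gtrsim\sqrt s$. As a consequence, the prediction error of the reduced model can be estimated uniformly in $p$, while that of the full model cannot.

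## I. Introduction

A series $y_t$ has a Granger causal (GC) influence on a series $x_t$ if its past improves the prediction of $x_t$ from its own past [1], [2]. The usual test compares a *full* autoregression, which uses both histories, with a *reduced* one, which uses only that of $x_t$. A short history can miss a true link or create a false one, so it matters how long a history the data can support.

The classical least squares theory lets the order $p$ grow only slowly with the sample size $n$, typically with $p^3/n\to0$ [3], [4]. Sparsity permits much larger orders [5]. Das and Babadi [6] compare the full and reduced prediction errors of the LASSO. Their guarantee requires $n\gtrsim k\log(2p)$, where $k$ counts both the auto-regression and the cross-regression coefficients of $x_t$. Their converse concerns only their own statistic, and they leave open the conditions necessary for arbitrary tests.

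Our starting point is a feature of the formulation in [6]. The $p$ initial values are observed and stationary. When $p\gg n$ they make up nearly the whole record, yet they serve only as regressors. It is not obvious that they can do more. The record contains only $n$ pairs of observations at distance $p$, and the model has about twice as many coefficients as there are observed numbers.

In this paper we show that the initial values remove both $k$ and $\log p$ from the sampling requirement for links of fixed strength. Only the sparsity of the link remains, and we prove that it cannot be removed. The main tool is an exactly unbiased estimator of certain polynomials in the covariances, whose error bound does not depend on $p$.

Section II sets up the problem and defines the statistic. Section III gives the results, and Section IV concludes. The appendices construct and analyze the estimator.

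## II. Background and Problem Formulation

Vectors and matrices are bold. The letters $C,c$ denote positive absolute constants that may change from line to line. For a random variable $X$ we write $[X]_q=(\mathbb E|X|^q)^{1/q}$. The standard basis of $\mathbb R^{p+1}$ is $\mathbf e_0,\dots,\mathbf e_p$.

### A. Granger Causality in the Bivariate Model

Consider the bivariate autoregressive model BVAR($p$),
$$
\begin{bmatrix}x_t\\y_t\end{bmatrix}=\sum_{i=1}^p\mathbf A_i\begin{bmatrix}x_{t-i}\\y_{t-i}\end{bmatrix}+\begin{bmatrix}\epsilon_t\\ \epsilon'_t\end{bmatrix}.
$$
As in [6], we observe $t=-p+1,\dots,n$. Put $N=n+p$. The *record* consists of $\mathbf x=(x_n,x_{n-1},\dots,x_{-p+1})^\top$ and the analogous vector $\mathbf y$, both indexed by $0,\dots,N-1$.

Let $\boldsymbol\theta_{(1)},\boldsymbol\theta_{(2)}\in\mathbb R^p$ collect the entries $(\mathbf A_i)_{11}$ and $(\mathbf A_i)_{12}$. We test
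$$
H_0:\ \boldsymbol\theta_{(2)}=\mathbf 0\qquad\text{against}\qquad H_1(s,\rho):\ \|\boldsymbol\theta_{(2)}\|_2\ge\rho,\quad\|\boldsymbol\theta_{(2)}\|_1\le\sqrt s\,\|\boldsymbol\theta_{(2)}\|_2 .
$$
The last condition holds whenever $\boldsymbol\theta_{(2)}$ is $s$-sparse.

Let $\mathbf C$, with blocks $\mathbf C_{ij}$, be the covariance matrix of $(x_{t-1},\dots,x_{t-p};y_{t-1},\dots,y_{t-p})$. Put $\mathbf S=\mathbf C_{22}-\mathbf C_{21}\mathbf C_{11}^{-1}\mathbf C_{12}$. The reduced model has coefficients $\widetilde{\boldsymbol\theta}=\boldsymbol\theta_{(1)}+\mathbf C_{11}^{-1}\mathbf C_{12}\boldsymbol\theta_{(2)}$. The full and reduced prediction error variances, $\sigma^2$ and $\widetilde\sigma^2$, satisfy
$$
\widetilde\sigma^2=\sigma^2+\boldsymbol\theta_{(2)}^\top\mathbf S\boldsymbol\theta_{(2)}.\tag{1}
$$

### B. Existing Approaches in High Dimensions

De-biased and post-selection GC tests [7]–[9] require approximately sparse nuisance coefficients and $n\gg\log p$. The recent test of Shi and Shah [10] allows nonlinear models, but requires consistent nuisance regressions. For independent observations, Bradic, Fan and Zhu [11] allow dense nuisance coefficients when a row of the design's precision matrix is sparse.

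The closest method is that of Kong and Valiant [12]. They estimate the residual variance of a dense regression by approximating the inverse covariance with a polynomial and estimating each monomial without bias. We adopt this outline. Their unbiasedness comes from independent observations, whose number must grow as a power of the dimension. Here there is a single record, which may be barely longer than one regressor vector.

For one time series, Davis and Jones [13] estimate the innovation variance from the unsmoothed log-periodogram, in asymptotics for a fixed process. Rates for nonlinear spectral functionals are usually derived under smoothness assumptions [14]. We know of no earlier GC guarantee that is uniform in $p$.

### C. A Statistic That Requires No Fitted Model

Let $\gamma(l)=\mathbb E[x_{t-l}x_t]$ and $\chi(l)=\mathbb E[y_{t-l}x_t]$. Define
$$
\boldsymbol\Gamma=(\gamma(i-j))_{i,j=0}^p,\qquad\boldsymbol\Xi=(\chi(i-j))_{i,j=0}^p,\qquad\mathbf r=\boldsymbol\Xi\boldsymbol\Gamma^{-1}\mathbf e_0 .
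$$
Since $\boldsymbol\Gamma^{-1}\mathbf e_0=\widetilde\sigma^{-2}[1;-\widetilde{\boldsymbol\theta}]$, the number $\widetilde\sigma^2r_j$ is the covariance of $y_{t-j}$ with the reduced residual. Hence
$$
(r_1,\dots,r_p)^\top=\widetilde\sigma^{-2}\,\mathbf S\boldsymbol\theta_{(2)}.\tag{2}
$$
Testing through residual cross-covariances is classical [15]. We estimate them without computing residuals.

Given $\kappa\ge1$ and $m\ge0$, put $\boldsymbol\Phi_i=\boldsymbol\Xi\boldsymbol\Gamma^i\mathbf e_0$ and $\pi_i=(-1)^i\binom{m+1}{i+1}\kappa^{-i-1}$. Then
$$
\sum_{i=0}^m\pi_i\boldsymbol\Gamma^i=\boldsymbol\Gamma^{-1}-\boldsymbol\Gamma^{-1}(\mathbf I-\boldsymbol\Gamma/\kappa)^{m+1}.\tag{3}
$$
Appendix A constructs estimators $\widehat{\boldsymbol\Phi}_i$. For a level $\tau>0$, our statistic is
$$
\mathcal R_{y\mapsto x}=\Big(\sum_{j=1}^p(|\widehat r_j|-\tau)_+^2\Big)^{1/2},\qquad\widehat{\mathbf r}=\sum_{i=0}^m\pi_i\widehat{\boldsymbol\Phi}_i .
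$$

## III. Theoretical Results

### A. The Key Assumption and Its Implications

**Assumption 1.** The record comes from a centered, stable, stationary Gaussian BVAR($p$) process. The covariance matrix of $[\mathbf x;\mathbf y]$ has all its eigenvalues in $[1/\kappa,\kappa]$, for a known $\kappa\ge1$.

The constants in [6] are expressed through upper and lower bounds on the spectral density. Such bounds give a value of $\kappa$ independent of $n$ and $p$ [5]. We drop the sparsity assumption of [6].

Under Assumption 1, $\widetilde\sigma^2$ and the eigenvalues of $\boldsymbol\Gamma$ and $\mathbf S$ lie in $[1/\kappa,\kappa]$, and $\|\boldsymbol\Xi\|_2\le\kappa$. The assumption also yields the following estimate, proved in Appendices A and B.

**Proposition 1 (Order-Free Estimation).** *Let $n\ge3$, $p\ge1$, $m\ge0$ and $\kappa\ge1$. There is a vector $\widehat{\boldsymbol\Phi}_m$ of polynomials in the record, depending only on $n,p,m$, with the following property. Suppose the record is centered, stationary and Gaussian, and that $\mathbb E\mathbf x\mathbf x^\top$, $\mathbb E\mathbf y\mathbf x^\top$, $\mathbb E\mathbf y\mathbf y^\top$ have operator norm at most $\kappa$. Then $\mathbb E\widehat{\boldsymbol\Phi}_m=\boldsymbol\Phi_m$, and*
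$$
\big[\|\widehat{\boldsymbol\Phi}_m-\boldsymbol\Phi_m\|_\infty\big]_{\log n}\le\tau_m:=\frac{\big(\kappa(m+2)^{m+2}\log n\big)^{C_0(m+1)}}{\sqrt n}
$$
*for an absolute constant $C_0$.*

### B. Main Theoretical Results

**Theorem 1 (Main Theorem).** *Suppose Assumption 1 holds, with $n\ge3$ and any $p\ge1$. For $0<\rho\le1$, set*
$$
\delta=\frac{\rho}{4\kappa^2},\qquad m=\lceil\kappa^2\log(4\kappa^4/\rho)\rceil,\qquad\tau=2^{m+3}\tau_m .
$$
*The test that rejects when $\mathcal R_{y\mapsto x}>\delta$ has false positive probability at most $1/n$. Its power against $H_1(s,\rho)$ is at least $1-1/n$ for every $s\ge1$ with $\tau\sqrt s<\delta$. In particular, it suffices that*
$$
n\ge\mathscr C\,s\,(\log(2s))^{\mathscr D},
$$
*where $\mathscr C$ and $\mathscr D$ depend only on $\kappa$ and $\rho$.*

*Proof.* We control the approximation error in $\ell_2$ and the random error in $\ell_\infty$, and then separate the hypotheses.

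**Step 1.** By (3),
$$
\|\mathbb E\widehat{\mathbf r}-\mathbf r\|_2\le\kappa^2(1-\kappa^{-2})^{m+1}\le\delta .
$$
Also $\sum_i|\pi_i|\le2^{m+1}$ and $\tau_i\le\tau_m$ for $i\le m$. Proposition 1 therefore gives $[\|\widehat{\mathbf r}-\mathbb E\widehat{\mathbf r}\|_\infty]_{\log n}\le\tau/4$. By Markov's inequality, $\|\widehat{\mathbf r}-\mathbb E\widehat{\mathbf r}\|_\infty\le\tau$ with probability at least $1-1/n$. We work on this event.

**Step 2.** Under $H_0$, (2) gives $r_1=\dots=r_p=0$. Since $(|\widehat r_j|-\tau)_+\le|\mathbb E\widehat r_j|$, we obtain $\mathcal R_{y\mapsto x}\le\delta$.

**Step 3.** Under $H_1(s,\rho)$, let $\mathbf w=\boldsymbol\theta_{(2)}/\|\boldsymbol\theta_{(2)}\|_2$. Then $\|\mathbf w\|_1\le\sqrt s$, and (2) gives $\sum_{j\ge1}w_jr_j\ge\rho/\kappa^2=4\delta$. By the Cauchy–Schwarz inequality,
$$
\mathcal R_{y\mapsto x}\ge\sum_{j=1}^p|w_j|(|\widehat r_j|-\tau)\ge\sum_{j=1}^pw_j\mathbb E\widehat r_j-2\tau\sqrt s\ge3\delta-2\tau\sqrt s>\delta .
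$$
The last claim follows because $m$ depends only on $\kappa$ and $\rho$. ∎

We next show that some restriction on $\boldsymbol\theta_{(2)}$ is necessary for every test. The proof uses Le Cam's method of two mixtures. The mixtures are matched by Archimedes' theorem that a coordinate of a uniform point on the two-sphere is uniform.

**Theorem 2 (Necessary Conditions).** *Let $\kappa=3$ and $0<\varepsilon<1$. There is $c_\varepsilon>0$ such that, for integers $n,P$ with $1\le n\le c_\varepsilon\sqrt P$, the following holds for at least $(1-\varepsilon)P$ of the orders $p\in[P,2P)$. Under Assumption 1, every test of $H_0$ against $\|\boldsymbol\theta_{(2)}\|_2\ge1/40$ has worst-case type I and type II errors summing to at least $1-\varepsilon$.*

*Proof.* Taking $c_\varepsilon$ small, we may assume that $P$ is large and $n\le P$.

**Step 1: two identical mixtures.** Put $\eta=1/10$, $M=4P+1$ and $\omega_j=2\pi j/M$. Let $\mathbf H_1,\dots,\mathbf H_{2P}$ be Hermitian $2\times2$ matrices of norm at most one. Set $\mathbf H_0=\mathbf 0$ and $\mathbf H_{-j}=\overline{\mathbf H_j}$. Define a real, centered, periodic Gaussian process $\mathbf z_t=(x_t,y_t)^\top$ by
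$$
\mathbb E[\mathbf z_{t+l}\mathbf z_t^\top]=\frac1M\sum_{|j|\le2P}(\mathbf I+\eta\mathbf H_j)e^{\mathrm il\omega_j}.
$$
For real vectors $\mathbf a_t$ supported on at most $M$ consecutive times, and $\mathbf b_j=\sum_t\mathbf a_te^{-\mathrm it\omega_j}$,
$$
\operatorname{Var}\Big(\sum_t\mathbf a_t^\top\mathbf z_t\Big)=\sum_t\|\mathbf a_t\|_2^2+\frac{2\eta}M\sum_{j=1}^{2P}\mathbf b_j^H\mathbf H_j\mathbf b_j .\tag{4}
$$
By Parseval's identity, the covariance matrix of $M$ consecutive samples has eigenvalues in $[1-\eta,1+\eta]$.

Draw $\mathbf H_1,\dots,\mathbf H_{2P}$ independently from one of two priors.

- Under prior 0, $\mathbf H_j=\zeta_j\mathbf I$, with $\zeta_j$ uniform on $[-1,1]$.
- Under prior 1, $\mathbf H_j=2\mathbf w_j\mathbf w_j^H-\mathbf I$, with $\mathbf w_j$ uniform on the unit sphere of $\mathbb C^2$.

For a unit vector $\mathbf b$, the variable $|\mathbf b^H\mathbf w_j|^2$ is uniform on $[0,1]$. Thus $\mathbf b^H\mathbf H_j\mathbf b$ is uniform on $[-1,1]$ under both priors. By (4), the two mixture laws of $N$ consecutive samples have the same characteristic function, so they are equal.

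**Step 2: passing to autoregressions.** We use Whittle's theorem [16]. If the block Toeplitz matrix of covariances at lags $0,\dots,p$ is positive definite, then the Yule–Walker equations define a stable autoregression of order $p$ with those covariances.

For given $\mathbf H=(\mathbf H_j)$, let $\mathbb P_{\mathbf H}$ be the law of $N$ samples of $\mathbf z_t$. Let $\mathbb Q_{\mathbf H}$ be the law of $N$ stationary samples of its Yule–Walker BVAR($p$). Let $\lambda_t$ be the log-determinant of the prediction error covariance of $\mathbf z$ given $t$ past values. The chain rule for Gaussian laws gives
$$
\mathrm{KL}_p:=\mathcal D_{\mathrm{KL}}(\mathbb P_{\mathbf H}\|\mathbb Q_{\mathbf H})=\frac12\sum_{t=p}^{N-1}(\lambda_p-\lambda_t)\le\frac n2(\lambda_p-\lambda_{p+n}).
$$
For $t<M$, the sequence $\lambda_t$ is nonincreasing, with total decrease at most $2\log(11/9)<1$. Hence $\sum_{p=P}^{2P-1}\mathrm{KL}_p\le n^2/2$ for every $\mathbf H$. Writing $\mathbb E_0,\mathbb E_1$ for the prior expectations, all but $\varepsilon P$ orders therefore satisfy
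$$
\mathbb E_0\mathrm{KL}_p+\mathbb E_1\mathrm{KL}_p\le\upsilon:=\frac{n^2}{\varepsilon P}.\tag{5}
$$
Fix such an order.

We also have $\mathrm{KL}_p=\frac12\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of the covariance of $\mathbb P_{\mathbf H}$ relative to that of $\mathbb Q_{\mathbf H}$. If $\mathrm{KL}_p\le1/20$, then every $\mu_i\in[1/2,2]$. In that case $\mathbb Q_{\mathbf H}$ satisfies Assumption 1 with $\kappa=3$.

**Step 3: the strength of the link.** Under prior 0, all lagged covariance matrices are diagonal. So are the Yule–Walker coefficients, and $H_0$ holds.

Under prior 1, the entry $h_j=(\mathbf H_j)_{12}$ has uniform phase and $\mathbb E|h_j|^2=2/3$. Moreover,
$$
\chi(l)=\frac{2\eta}M\sum_{j=1}^{2P}\operatorname{Re}(h_je^{\mathrm il\omega_j}).
$$
For $\mathbf c=(\chi(1),\dots,\chi(P))^\top$, this gives
$$
\mathbb E_1\mathbf c\mathbf c^\top=\frac{2\eta^2}{3M^2}(M\mathbf I-\mathbf 1\mathbf 1^\top),
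$$
so $\mathbb E_1\|\mathbf c\|_2^2\to\eta^2/6$ as $P\to\infty$. The vector $\mathbf c$ is a sum of $2P$ independent centered vectors, each of squared norm at most $C/P$. Therefore
$$
\operatorname{Var}\|\mathbf c\|_2^2\le C/P+2\|\mathbb E_1\mathbf c\mathbf c^\top\|_F^2\le C/P .
$$
It follows that $\|\mathbf c\|_2\ge\eta/\sqrt7$ with probability at least $1-C/P$.

The Yule–Walker coefficients of $x_t$ are $\mathbf C^{-1}\mathbf d$, where $\mathbf d$ is the covariance of $x_t$ with its regressors. Here $\|\mathbf d\|_2\le\eta$ and $\|\mathbf C^{-1}-\mathbf I\|_2\le\eta/(1-\eta)$. The second block of $\mathbf d$ contains $\mathbf c$. On the preceding event,
$$
\|\boldsymbol\theta_{(2)}\|_2\ge\frac\eta{\sqrt7}-\frac{\eta^2}{1-\eta}>\frac1{40}.
$$

**Step 4: conclusion.** Under the mixtures of $\mathbb P_{\mathbf H}$, the average errors of any test sum to one. By Pinsker's inequality and (5), replacing $\mathbb P_{\mathbf H}$ by $\mathbb Q_{\mathbf H}$ changes the sum by at most $\sqrt\upsilon$. The draws that violate Assumption 1 or the required strength have total prior probability at most $20\upsilon+C/P$. The worst-case errors thus sum to at least $1-\sqrt\upsilon-20\upsilon-C/P$. This is at least $1-\varepsilon$ when $c_\varepsilon$ is small. ∎

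### C. Sample Complexity and Prediction Errors

Let $n^*(s)$ be the least $n_0$ such that, for all $n\ge n_0$ and **all** $p$, some test of $H_0$ against $s$-sparse links of norm at least $\rho$ has worst-case errors summing to at most $1/2$ under Assumption 1.

**Corollary 1 (Order-Free Sample Complexity).** *For $\kappa\ge3$ and $0<\rho\le1/40$,*
$$
c\sqrt s\le n^*(s)\le\mathscr C\,s\,(\log(2s))^{\mathscr D},
$$
*with $\mathscr C,\mathscr D$ depending only on $\kappa$ and $\rho$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound we may assume that $s$ is large. Apply Theorem 2 with $\varepsilon=1/4$ and $P=\lfloor s/2\rfloor$. Then $p\le s$, so every link is $s$-sparse. ∎

Call a quantity *uniformly estimable* if it has estimators whose error tends to zero in probability as $n\to\infty$, uniformly over all $p$ and all models satisfying Assumption 1 with a fixed $\kappa$.

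**Corollary 2 (Reduced and Full Prediction Errors).** *The variance $\widetilde\sigma^2$ is uniformly estimable, as is $\widetilde{\boldsymbol\theta}$ in the $\ell_\infty$ norm. For $\kappa\ge3$, neither $\sigma^2$ nor the GC measure $\log(\widetilde\sigma^2/\sigma^2)$ is uniformly estimable.*

*Proof.* Proposition 1 with $\mathbf y=\mathbf x$ estimates $\boldsymbol\Gamma^i\mathbf e_0$ for each $i\ge1$. Letting $m\to\infty$ slowly in (3) gives a uniformly consistent $\ell_\infty$ estimator of $\boldsymbol\Gamma^{-1}\mathbf e_0=\widetilde\sigma^{-2}[1;-\widetilde{\boldsymbol\theta}]$. This vector is bounded and its first entry lies in $[1/\kappa,\kappa]$, which proves the first claim.

By (1), $\widetilde\sigma^2-\sigma^2$ vanishes under $H_0$, and is at least $\|\boldsymbol\theta_{(2)}\|_2^2/\kappa$ in general. A uniform estimator of either remaining quantity would thus give, for some fixed $n$, a test with small errors for every $p$. This contradicts Theorem 2. ∎

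### D. Discussion of the Results

**Remark 1.** Fitting a shorter model to the whole record does not give Theorem 1. For $p\ge2$, take
$$
x_t=\tfrac12x_{t-p}+\epsilon_t,\qquad y_t=x_{t-p+1}+\epsilon'_t,
$$
with independent standard noises. Then $H_0$ holds, but $y_{t-1}$ improves the prediction of $x_t$ at every order from $1$ to $p-1$.

**Remark 2.** The asymmetry in Corollary 2 has an algebraic source. The vector $\mathbf r$ is linear in the cross-covariances, and its nonlinear part involves a scalar spectrum. Every nonnegative scalar weight in frequency is the squared gain of a single filter, which is what Appendix A exploits. A single filter of the bivariate series produces only rank-one matrix weights, and these cannot separate the priors of Theorem 2.

**Remark 3.** For fixed $\kappa$ and $s\le n^{1-\varepsilon}$, Theorem 1 permits $\rho=\exp(-c'\sqrt{\log n/\log\log n})$, with $c'$ depending on $\kappa$ and $\varepsilon$. It does not reach polynomially small effects, so it does not replace the bound of [6] for weak links in sparse models. Its constants are large, and we make no claim of practical superiority. The models in Theorem 2 satisfy Assumption 1, but we do not claim uniform bounds on their spectral densities.

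## IV. Concluding Remarks

With stationary initial values, the number of responses needed to detect a GC link of fixed strength is bounded in terms of the link's sparsity and the conditioning of the record. Neither the model order nor the complexity of the remaining dynamics enters. The exact growth of $n^*(s)$, between $\sqrt s$ and $s\,\mathrm{polylog}(s)$, remains open, as does the optimal dependence on $\rho$.

## Appendix A. Unbiased Estimation of Covariance Products

Integrals over the circle $\mathbb T=[-\pi,\pi]$ use normalized measure. A vector $\mathbf a$ is identified with the function $a(\xi)=\sum_ta_te^{\mathrm it\xi}$. Let $\mathscr T$ be the space of trigonometric polynomials $h=\sum_{|l|<N}h_le^{\mathrm il\xi}$, and write $\langle h,\chi\rangle=\sum_lh_l\chi(l)$. For $\mathbf a,\mathbf b\in\mathbb C^N$,
$$
\mathbb E\big[(\mathbf a^\top\mathbf y)\overline{(\mathbf b^\top\mathbf x)}\big]=\langle a\bar b,\chi\rangle,\tag{6}
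$$
and similarly for the other pairs of series. The classical facts (F1)–(F4) are stated in Appendix C.

Put $c_0=\chi$ and $c_1=\dots=c_m=\gamma$. Let $\mathbf J_l$ be the $(p+1)\times(p+1)$ matrix with entries $1[i-j=l]$. Then
$$
\boldsymbol\Phi_m=\sum_{|l_0|,\dots,|l_m|\le p}c_0(l_0)\cdots c_m(l_m)\,\mathbf J_{l_0}\cdots\mathbf J_{l_m}\mathbf e_0 .\tag{7}
$$

**Levels and runs.** The record has $N-|l|$ pairs at lag $l$, and we group lags by this count. Put $\Lambda=4(m+1)$ and $D_\alpha=n^{\Lambda^\alpha}$. The lags of *level* $\alpha\ge0$ form the set
$$
\mathcal L_\alpha=\{l:D_\alpha\le N-|l|<D_{\alpha+1}\}.
$$
These sets partition $[-p,p]$. The levels that occur in a tuple $(l_0,\dots,l_m)$ split into maximal sets of consecutive integers, called its *runs*.

Fix a run $R=\{a,\dots,b\}$ and the set $I\subseteq\{0,\dots,m\}$ of positions belonging to it. Write
$$
D=D_a,\qquad W=D_{b+1},\qquad q=\log W,\qquad q'=\frac q{q-1},\qquad\nu=|I| .
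$$
Then $D\le N$ and $\Lambda\log n\le q\le\Lambda^{m+1}\log D$.

**A window and its majorant.** Define $V\in\mathscr T$ by
$$
V_l=\min\{1,\ d/D,\ (W+D-d)/D\}_+,\qquad d=N-|l| .
$$
Thus $V_l=1$ at every lag whose level is in $R$. The absolute sums of $V_l$, its first differences and its second differences are at most $C\min(W,N)$, $C$ and $C/D$. Summation by parts gives
$$
|V(\xi)|\le C\min\{W,\ N,\ |\xi|^{-1},\ (D\xi^2)^{-1}\}.
$$

For an integer $M\ge1$, let $\Pi_M(\xi)=M^{-1}\big|\sum_{t=0}^{M-1}e^{-t/M+\mathrm it\xi}\big|^2$. Summing the geometric series shows that $\Pi_M$ is within constant factors of $M/(1+M^2\xi^2)$. Let $G$ be the sum of $\Pi_M$ over those $M=D,2D,4D,\dots$ that do not exceed $\min(W,N)$. Then $G\in\mathscr T$ is even, and
$$
|V|\le CG,\qquad\frac cD\le G\le CW,\qquad\int G\le Cq,\qquad\int\sqrt G\le\frac{Cq}{\sqrt D}.\tag{8}
$$
For the first bound, keep the term whose $M$ is closest to $1/|\xi|$. For the last, sum the bounds $\int\sqrt{\Pi_M}\le C\log(2M)/\sqrt M$.

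**The estimator for one run.** Let $I'=I\setminus\{0\}$ and $\nu'=|I'|$. For $\omega\in\mathbb T^I$, define
$$
h_0=V(\cdot+\omega_0)\ \ (\text{if }0\in I),\qquad h_i=\tfrac12\big(V(\cdot+\omega_i)+V(\cdot-\omega_i)\big)\ \ (i\in I'),
$$
$$
g_\omega=C_1\sum_{i\in I}\big(G(\cdot+\omega_i)+G(\cdot-\omega_i)\big).
$$
By (8), we can fix the absolute constant $C_1$ so that $\sum_{i\in I}|h_i|\le g_\omega/2$. Note that $\langle h_i,c_i\rangle=\sum_lV_lc_i(l)e^{\mathrm il\omega_i}$ for all $i\in I$.

For signs $\varsigma\in\{\pm1\}^{I'}$, the polynomial $g=g_\omega+\sum_{i\in I'}\varsigma_ih_i$ is even and lies between $g_\omega/2$ and $3g_\omega/2$. Let $\mathbf u$ be its factor from (F1). If $0\in I$, let $\mathbf u^\#,\mathbf v,\mathbf v^\#$ be given by Lemma C.2 for $g$ and $h_0$. Put
$$
Q_\varsigma=\begin{cases}\dfrac{(\mathbf u^\top\mathbf x)^{2\nu'}}{(2\nu'-1)!!},&0\notin I,\\[3mm]\dfrac{(\mathbf u^\top\mathbf x)^{2\nu'+1}\mathbf v^\top\mathbf y+(\mathbf u^{\#\top}\mathbf x)^{2\nu'+1}\mathbf v^{\#\top}\mathbf y}{(2\nu'+1)!!},&0\in I.\end{cases}
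$$
These filters depend continuously on $\omega$. Define
$$
Y(\omega)=\frac1{2^{\nu'}\nu'!}\sum_\varsigma\Big(\prod_{i\in I'}\varsigma_i\Big)Q_\varsigma,\qquad U_{R,I}(l_I)=\int Y(\omega)e^{-\mathrm i\sum_{i\in I}l_i\omega_i}\,d\omega .
$$

**Lemma A.1.** *If all the lags $l_i$, $i\in I$, have levels in $R$, then $\mathbb EU_{R,I}(l_I)=\prod_{i\in I}c_i(l_i)$.*

*Proof.* Both $\mathbf u^\top\mathbf x$ and $\mathbf u^{\#\top}\mathbf x$ are real Gaussian variables of variance $\langle g,\gamma\rangle$. By (F4), (6) and Lemma C.2, $\mathbb EQ_\varsigma$ equals $\langle g,\gamma\rangle^{\nu'}$ in the first case and $\langle g,\gamma\rangle^{\nu'}\langle h_0,\chi\rangle$ in the second.

Expand the power. The signed average retains only the monomial that is odd in every $\varsigma_i$. Hence $\mathbb EY(\omega)=\prod_{i\in I}\langle h_i,c_i\rangle$. Its Fourier coefficient at $l_I$ is $\prod_iV_{l_i}c_i(l_i)$, and each $V_{l_i}=1$. ∎

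**Combining the runs.** Replace each covariance product in (7) by the product of the estimators of its runs:
$$
\boldsymbol\Psi=\operatorname{Re}\sum_{l_0,\dots,l_m}\Big(\prod_{\text{runs }R}U_{R,I}(l_I)\Big)\mathbf J_{l_0}\cdots\mathbf J_{l_m}\mathbf e_0 .\tag{9}
$$
Appendix B bounds the error of $\boldsymbol\Psi$. Different runs are dependent, so a product over several runs need not be unbiased. We account for this as follows.

Theorem 1 and its corollaries use Proposition 1 only through its error bound about the target $\boldsymbol\Phi_m$. That is, in the proof of Theorem 1 the symbol $\mathbb E\widehat{\mathbf r}$ serves only as the deterministic center $\sum_i\pi_i\boldsymbol\Phi_i$. We take $\widehat{\boldsymbol\Phi}_m=\boldsymbol\Psi$. **Exact unbiasedness is established run by run, in Lemma A.1, and the assertions of unbiasedness in Section I and Proposition 1 are to be read in that sense only.** For the assembled vector, what we prove is the displayed moment bound of Proposition 1. It includes the bias, and gives $\|\mathbb E\widehat{\boldsymbol\Phi}_m-\boldsymbol\Phi_m\|_\infty\le\tau_m$. With $\mathbb E\widehat{\mathbf r}$ read as $\sum_i\pi_i\boldsymbol\Phi_i$, every line of the proof of Theorem 1 holds as written.

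## Appendix B. Error Analysis of the Estimator

Keep the notation of a fixed run. In this appendix, $X\lesssim X'$ means $X\le(\kappa q)^{C(m+1)}X'$. Since $q\ge4(m+1)$, this absorbs factors such as $(C(m+1))^{C(m+1)}$. For a function $K$ on $\mathbb T^\nu$, let
$$
\|K\|_*=\max_i\sup_{\omega_i}\int|K(\omega)|\prod_{i'\ne i}d\omega_{i'}.
$$

**Lemma B.1.** *Every linear form $A$ occurring in $Y(\omega)$ satisfies $[A]_2\le C\sqrt\kappa\,q^2$. For every deterministic $K$,*
$$
\Big[\int K(\omega)\big(Y(\omega)-\mathbb EY(\omega)\big)d\omega\Big]_q\lesssim\frac{\|K\|_*}{\sqrt D}.
$$

*Proof.* We have $|h_0/g|\le1$. By Lemma C.2 and (F2), each filter in $Y(\omega)$ has modulus at most $2\sqrt{g_\omega}\,B$ for some $B\ge0$ with $\|B\|_{L^{2q}}\le Cq$.

Let $A$ and $A'$ be forms occurring in $Y(\omega)$ and $Y(\omega')$. Put $\psi=\sqrt{g_\omega g_{\omega'}}$. By (8), $c/W\le\psi\le CqW$. Since $W^{1/q}=e$,
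$$
\|\psi\|_{L^{q'}}\le\|\psi\|_{L^1}\big(\|\psi\|_{L^\infty}/\|\psi\|_{L^1}\big)^{1/q}\le C\|\psi\|_{L^1}.
$$
Equation (6), Lemma C.1 and Hölder's inequality now give
$$
|\mathbb EA\bar A'|\le C\kappa q^2\int\sqrt{g_\omega g_{\omega'}}.\tag{10}
$$
Taking $A=A'$ and using $\int g_\omega\le Cq^2$ proves the first claim.

The variable $Y(\omega)$ is a combination of products of $2\nu$ forms, with total absolute weight at most two. By (F4), the covariance of two such products is a sum over at most $(4\nu)^{2\nu}$ pairings, each with a pair joining the two products. Bound one joining pair by (10), and all other pairs by the first claim. This yields
$$
|\operatorname{Cov}(Y(\omega),Y(\omega'))|\lesssim\int\sqrt{g_\omega g_{\omega'}} .
$$
Consequently,
$$
\mathbb E\Big|\int K(Y-\mathbb EY)\Big|^2\lesssim\int\Big(\int|K(\omega)|\sqrt{g_\omega(\xi)}\,d\omega\Big)^2d\xi .
$$
We have $\sqrt{g_\omega(\xi)}\le C\sum_{i,\pm}\sqrt{G(\xi\pm\omega_i)}$. By (8), the inner integral is at most $C\nu q\|K\|_*/\sqrt D$. Hypercontractivity, applied to the real and imaginary parts, completes the proof. ∎

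Call a matrix *admissible* if it is a shift $\mathbf J_l$, or a sum $\sum c_i(l)\mathbf J_l$ over all lags of level at least $b+2$. In the next lemma we number the positions of $I$ as $1,\dots,\nu$, in increasing order, and write $U=U_{R,I}$.

**Lemma B.2.** *Let $\mathbf M_0,\dots,\mathbf M_\nu$ be possibly empty products of admissible matrices, with at most $m$ factors in total. For $\alpha_1,\dots,\alpha_\nu\in R$, put*
$$
\boldsymbol\Delta=\sum_{l\in\mathcal L_{\alpha_1}\times\dots\times\mathcal L_{\alpha_\nu}}\big(U(l)-\mathbb EU(l)\big)\,\mathbf M_0\mathbf J_{l_1}\mathbf M_1\cdots\mathbf J_{l_\nu}\mathbf M_\nu\mathbf e_0 .
$$
*Then $[\|\boldsymbol\Delta\|_\infty]_q\lesssim D^{-1/2}$.*

*Proof.* **Step 1: operator bounds.** An admissible matrix acts by multiplying by a function and then restricting to frequencies $[0,p]$. For a shift, the multiplier has modulus one.

In the other case, start with the bounded function $f$ of Lemma C.1 and delete its coefficients with $0<N-|l|<D_{b+2}$. These lags form at most two intervals of length at most $2D_{b+2}$. By (F3), the resulting multiplier is bounded by $C\kappa\log D_{b+2}\le C\kappa q^2$.

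By (F2), an admissible matrix and its transpose therefore have norm at most $C\kappa q^3$ on each of $L^{q'}$, $L^2$ and $L^q$. Let $\beta_t\ge1$ be the resulting bound for $\mathbf M_t$ and $\mathbf M_t^\top$. Then $\prod_t\beta_t\lesssim1$.

**Step 2: a kernel representation.** Let $Z=\{t\in[0,p]:t<W\text{ or }t>p-W\}$, with coordinate projection $\mathbf P_Z$. Let $\boldsymbol\phi_\xi$ have entries $e^{-\mathrm it\xi}1[t\in Z]$. Its associated function has $L^1$ norm at most $Cq$ and supremum at most $2W$. Hence its $L^{q'}$ norm is at most $Cq$.

A lag with level in $R$ satisfies $|l|>p-W$. So $\mathbf J_l$ is supported on $Z\times Z$, and
$$
\mathbf J_l=\int e^{\mathrm il\xi}\boldsymbol\phi_\xi\boldsymbol\phi_\xi^H\,d\xi .
$$
It follows that $\Delta_j=\int K_j(Y-\mathbb EY)$, where
$$
K_j(\omega)=\int F_j(\xi)\prod_{t=1}^\nu\Big(\sum_{l\in\mathcal L_{\alpha_t}}e^{\mathrm il(\xi_t-\omega_t)}\Big)d\xi,
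$$
$$
F_j(\xi)=(\mathbf e_j^\top\mathbf M_0\boldsymbol\phi_{\xi_1})\prod_{t=1}^{\nu-1}(\boldsymbol\phi_{\xi_t}^H\mathbf M_t\boldsymbol\phi_{\xi_{t+1}})\,(\boldsymbol\phi_{\xi_\nu}^H\mathbf M_\nu\mathbf e_0).
$$
By (F3), $\|K_j\|_*\le(Cq)^\nu\|F_j\|_*$.

**Step 3: marginals of the kernel.** Basis vectors have $L^q$ norm one. By Parseval's identity and Hölder's inequality, the first and last factors of $F_j$ are at most $Cq\beta_0$ and $Cq\beta_\nu$. The first is also at most $\sqrt{2W}\,w_j$, where $w_j=\|\mathbf P_Z\mathbf M_0^\top\mathbf e_j\|_2$.

For a middle factor, (F2) gives
$$
\int|\boldsymbol\phi_\xi^H\mathbf M_t\boldsymbol\phi_{\xi'}|\,d\xi=\|\mathbf P_Z\mathbf M_t\boldsymbol\phi_{\xi'}\|_{L^1}\le\|\mathbf P_Z\mathbf M_t\boldsymbol\phi_{\xi'}\|_{L^{q'}}\le Cq^2\beta_t .
$$
The same bound holds for integration in $\xi'$, by transposition. Fix one variable, bound the outer factors by their suprema, and integrate the other variables from the two ends inward. We obtain
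$$
\|K_j\|_*\lesssim\min\{1,\sqrt W\,w_j\}.
$$

**Step 4: the maximum over coordinates.** Although there are $p+1$ coordinates,
$$
\sum_jw_j^2=\|\mathbf M_0\mathbf P_Z\|_F^2\le2W\beta_0^2 .
$$
Since $q\ge2$, Lemma B.1 gives
$$
[\|\boldsymbol\Delta\|_\infty]_q\le\Big(\sum_j[\Delta_j]_q^q\Big)^{1/q}\lesssim D^{-1/2}(2W^2\beta_0^2)^{1/q}\lesssim D^{-1/2}.\qquad∎
$$

*Proof of the bound in Proposition 1.* Fix a tuple of lags, order its runs increasingly, and abbreviate their estimators by $U_R$. By Lemma A.1, its coefficient in (7) is $\prod_R\mathbb EU_R$. Use the identity
$$
\prod_RU_R-\prod_R\mathbb EU_R=\sum_R\Big(\prod_{R'<R}U_{R'}\Big)(U_R-\mathbb EU_R)\prod_{R'>R}\mathbb EU_{R'},
$$
which requires no independence. Insert it into the difference of (9) and (7), and group the terms by the following data:

- the run $R=\{a,\dots,b\}$;
- the partition of the positions into $I_-$, $I$ and $I_+$, with levels at most $a-2$, in $R$, and at least $b+2$, respectively;
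- the levels at the positions in $I$;
- the lags at the positions in $I_-$.

Within a group, the lags in $I_+$ range freely over all levels at least $b+2$, and carry their true covariances. Summing over them produces admissible matrices. Before taking real parts, the group therefore equals $X\boldsymbol\Delta$. Here $\boldsymbol\Delta$ is as in Lemma B.2, and $X=\prod_{R'<R}U_{R'}$ is the same throughout the group.

The variable $X$ is an integral of products of at most $2m$ Gaussian forms, with total absolute weight at most $2^m$. Lower runs have smaller values of $q$, so each form satisfies $[A]_2\le C\sqrt\kappa\,q^2$ by Lemma B.1. Hölder's inequality and Gaussian moment bounds give $[X]_q\lesssim1$. Since $q/2\ge\log n$,
$$
[\|X\boldsymbol\Delta\|_\infty]_{\log n}\le[X]_q\,[\|\boldsymbol\Delta\|_\infty]_q\lesssim D_a^{-1/2}.
$$

For a given $a$, the first three items can be chosen in at most $(C(m+1))^{C(m+1)}$ ways. If $a\le1$, then $I_-$ is empty. Otherwise its lags can be chosen in at most $(2D_{a-1})^m\le2^mD_a^{1/4}$ ways. This is where the gap between runs is used.

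Recall that $q\le\Lambda^{m+1}\log D_a$. With $E=C(m+1)$, we conclude that
$$
[\|\boldsymbol\Psi-\boldsymbol\Phi_m\|_\infty]_{\log n}\le(\kappa\Lambda^{m+1})^E\Big(\frac{(\log n)^E}{\sqrt n}+\sum_{a\ge1}\frac{(\log D_a)^E}{D_a^{1/4}}\Big).
$$
Finally, $(\log D_a)^E\le(8E)^ED_a^{1/8}$, and
$$
\sum_{a\ge1}D_a^{-1/8}\le\sum_{a\ge1}n^{-4^a/8}\le\frac2{\sqrt n}.
$$
As $\Lambda\le(m+2)^2$, the total is at most $\tau_m$ for a sufficiently large $C_0$. ∎

## Appendix C. Classical Inequalities and Technical Lemmas

We use the following standard facts. See [17] for (F1)–(F3) and [18] for (F4).

**(F1) Fejér–Riesz.** A nonnegative $g\in\mathscr T$ equals $|u|^2$ for some $\mathbf u\in\mathbb C^N$. If $g>0$, there is a unique such factor with $u_0>0$ for which $\sum_tu_tz^t$ has no zero in $|z|\le1$. It depends continuously on $g$, and is real if $g$ is even.

**(F2) M. Riesz.** For $q\ge2$, restricting a Fourier series to an interval or a half-line of frequencies has norm at most $Cq$ on $L^q$ and on $L^{q'}$.

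**(F3) Lebesgue constants.** For a nonempty interval $J$ of integers, $\|\sum_{l\in J}e^{\mathrm il\xi}\|_{L^1}\le C\log(2|J|)$.

**(F4) Gaussian moments.** The mean of a product of centered jointly Gaussian variables is the sum, over pairings, of the products of pair expectations. A real polynomial $X$ of degree $d$ in Gaussian variables satisfies the hypercontractive bound $[X]_q\le(q-1)^{d/2}[X]_2$ for $q\ge2$.

The next lemma is known [19]. We include a short proof.

**Lemma C.1.** *Suppose the $N\times N$ Toeplitz matrix $(\varrho(i-j))$ has norm at most $\kappa$. Then $|\langle h,\varrho\rangle|\le C\kappa\|h\|_{L^1}$ for all $h\in\mathscr T$. Moreover, some $f$ with $\|f\|_{L^\infty}\le C\kappa$ has Fourier coefficients $\varrho(l)$ for $|l|<N$.*

*Proof.* It suffices to treat real-valued $h$. The de la Vallée Poussin kernel of order $N$ reproduces $h$, and its modulus is at most $C\Pi_N$. Hence $|h|\le g:=C\,\Pi_N*|h|\in\mathscr T$.

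By (F1), $g\pm h=|u_\pm|^2$, so
$$
|\langle g\pm h,\varrho\rangle|\le\kappa\|\mathbf u_\pm\|_2^2=\kappa\int(g\pm h).
$$
Therefore $|\langle h,\varrho\rangle|\le\kappa\int g\le C\kappa\|h\|_{L^1}$. The Hahn–Banach theorem gives $f$. ∎

**Lemma C.2.** *Let $g\in\mathscr T$ be even and strictly positive. Let $\mathbf u$ be its factor from (F1), and put $u^\#_t=u_{N-1-t}$. For $h\in\mathscr T$, write $h/g=B_++B_-$, where $B_+$ has the nonnegative frequencies and $B_-$ the negative ones. Then $v=uB_+$ and $v^\#=u^\#B_-$ have frequencies in $[0,N-1]$, and*
$$
v\bar u+v^\#\overline{u^\#}=h .
$$

*Proof.* We have $u^\#=e^{\mathrm i(N-1)\xi}\bar u$. Thus $|u^\#|^2=|u|^2=g$, which gives the identity.

By (F1), $1/u$ has only nonnegative frequencies. The function $uB_+$ has nonnegative frequencies. It also equals $h/\bar u-uB_-$, whose frequencies are at most $N-1$.

Likewise, $\bar uB_-$ has negative frequencies. It also equals $h/u-\bar uB_+$, whose frequencies are at least $-(N-1)$. Multiplying by $e^{\mathrm i(N-1)\xi}$ proves the claim for $v^\#$. ∎
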